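# Optimal Growth Rates under Actuator Faults for Memoryless Leaderless Affine Formation Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well a leaderless affine formation of single integrators can tolerate actuators that lose part or all of their effectiveness. Such a formation reads its velocity from its own shape, so a fault can make it grow exponentially without any shape error. For every non-degenerate reference shape and every affine collective motion in dimension $m\ge2$, we find the infimum of the worst-case growth rate over memoryless controllers, for constant and for time-varying faults. The lower bounds hold on every graph. On generic universally rigid frameworks with at least $m+2$ agents, the modified-Laplacian controller approaches them, with constant gains in the first case and locally scheduled gains in the second. For a translation, both rates equal the speed divided by the longest chord of the shape's convex hull in the direction of travel. Moreover, every choice of constant real weights that stabilizes a translation has an agent whose stall alone causes exponential growth.

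**Index Terms.** Affine formation control, multi-agent systems, actuator faults, fundamental limitations.

## I. Introduction

A robot swarm is expected to keep working when some of its members do not. Motors weaken, steering locks, and robots get stuck. A formation controller should therefore be judged also by what the team does when its commands are only partly executed.

Affine formation control uses a Laplacian with signed weights to steer the agents to an affine image of a reference shape [3]. The formation can be maneuvered by leaders [4], or without leaders by modifying the weights [2], [5]. Bautista, Morella, Wang and Garcia de Marina [1] obtain all planar affine motions in the second way and solve the closed loop explicitly. One of their motivations is that leader-follower schemes are vulnerable to the failure of key agents. Their analysis, however, assumes healthy actuators. The effect of imperfect sensors on formations has been studied in depth [6], [7], but the recent theory in [7] explicitly leaves out imperfect actuation. Adaptive fault-tolerant schemes such as [8] address a tracking problem, where the velocity is not generated by the shape.

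We ask how much fault tolerance can be added to the scheme of [1] by any choice of graph, weights or memoryless control law. The obstacle is a feedback loop: a slow agent stretches the formation, and a longer formation commands higher speeds. We make four contributions.

1. For constant faults, every memoryless controller that produces the desired motion has worst-case growth rate at least an explicit number $\rho$. Given a positive semidefinite Laplacian as in Assumption 1, the controller of [1] approaches $\rho$, with gains obtained from a linear matrix inequality of order $m+1$ (Theorem 1).
2. For time-varying faults, the optimal rate $\hat\rho$ is the largest rate of a faulty trajectory that never leaves the desired shape. Under the same assumption, locally scheduled gains approach it (Theorem 2).
3. We evaluate both rates for the six basis motions of [1] and for planar spirals of balanced shapes (Proposition 3). A translation with velocity $w$ has $\rho=\hat\rho=|w|/\ell$, where $\ell$ is the length of the longest chord of the convex hull parallel to $w$.
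4. Few faults are needed. For the planar controller of [1] at high gain, six failed actuator axes produce any rate below $\rho$, whatever the size of the team (Theorem 3). For any constant real weights that stabilize a translation, one stalled agent produces exponential growth. We bound its rate, with a sharp constant in the limit of fast convergence (Theorem 4).

To our knowledge, neither lower nor upper bounds on these rates were known. The closest mathematical work concerns the stability of a given matrix under diagonal or block-diagonal multipliers, surveyed in [9]. We use the separation argument of Barker, Berman and Plemmons [10], the sign-reversal argument of Fiedler and Pták [11], and the S-procedure [12]. For a given matrix, diagonal Lyapunov functions are in general conservative. Here they lose nothing once the controller is optimized, because the dual solution can be realized as a configuration in $\mathbb R^m$.

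Section II introduces the model. Section III derives the optimal rates, and Section IV treats faults of few agents. Section V gives examples and Section VI concludes.

## II. Preliminaries

### A. Notation and graph theory

We consider $n$ agents in $\mathbb R^m$, $m\ge2$, with positions $p_i$ stacked in $p\in\mathbb R^{mn}$. We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the Euclidean or Frobenius product and norm, $\mathbf e_k$ for the standard basis vectors, $\mathbf 1_n$ for the vector of ones, $\iota$ for the imaginary unit, and $\overline X:=X\otimes I_m$.

Agent $i$ measures $z_{ij}=p_i-p_j$ for its neighbors $j\in\mathcal N_i$ in a graph $\mathcal G$. A *Laplacian* of $\mathcal G$ is a real matrix with zero row sums whose off-diagonal entry $(i,j)$ vanishes unless $j\in\mathcal N_i$. It may have entries of either sign and need not be symmetric.

### B. Desired shape and desired collective motion

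The reference shape $p^*$ is *non-degenerate*, i.e., its points affinely span $\mathbb R^m$. The reference motion is $v_i^*=Gp_i^*+w$, with $G\in\mathbb R^{m\times m}$ and $w\in\mathbb R^m$. The speed factor $\kappa$ of [1] is absorbed in $v^*$. The desired shape set, and the desired velocity at each of its configurations, are
$$
\mathcal S=\{q:\ q_i=Cp_i^*+c,\ \ C\in\mathbb R^{m\times m},\ c\in\mathbb R^m\},\qquad v_i(q)=Cv_i^*. \tag{1}
$$
Thus $v$ is a linear map of $\mathcal S$ into itself. For any $p$, let $T(p)$ be the matrix $C$ of its orthogonal projection on $\mathcal S$, and let $p_\perp$ be its component orthogonal to $\mathcal S$.

Let $P\in\mathbb R^{n\times(m+1)}$ have rows $P_i=[1\ \ p_i^{*\top}]$, and put
$$
A=\begin{bmatrix}0&w^\top\\0&G^\top\end{bmatrix}.
$$
With $Y=[c\ \ C]^\top$, (1) reads $q_i^\top=P_iY$ and $v_i(q)^\top=P_iAY$.

**Definition 1 (Maneuvering controller).** A *maneuvering controller* is any function $u(t,p)$ with $u(t,q)=v(q)$ for all $q\in\mathcal S$.

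Such a controller has no memory, but it may be nonlinear, time-varying or centralized. The controller of [1], [2] is
$$
u=\overline Wp,\qquad W=-hKL+N, \tag{2}
$$
where $h>0$, $K=\operatorname{diag}(k_i)$, and $L,N$ are Laplacians with $LP=0$ and $NP=PA$. The matrix $N$ is $\kappa MB^\top$ in [1]. Our upper bounds in Section III use the following assumption.

**Assumption 1.** The matrix $L$ is symmetric positive semidefinite with $\operatorname{Ker}L=\operatorname{Img}P$. For each $i$, the vectors $z_{ij}^*=p_i^*-p_j^*$, $j\in\mathcal N_i$, span $\mathbb R^m$.

The second condition ensures that $N$ exists. Assumption 1 holds on the complete graph for every non-degenerate shape. It also holds for generic universally rigid frameworks with $n\ge m+2$, as used in [1, Algorithm 1]. Indeed, these have minimum degree at least $m+1$ and a positive semidefinite stress matrix of rank $n-m-1$ [13].

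The next lemma extends the convergence result of [1], [2] to variable gains.

**Lemma 1.** *Under Assumption 1, let the gains $k_i$ vary in a fixed interval $[k_-,k_+]\subset(0,\infty)$. For all large $h$, the solutions of $\dot p=u$ with (2) satisfy $p_\perp\to0$ exponentially.*

*Proof.* Since $LP=LNP=0$, the derivative of $\frac12p^\top\overline Lp$ is at most $-hk_-|\overline Lp_\perp|^2+p_\perp^\top\overline{LN}p_\perp$. The claim follows because $\overline L$ is positive definite on $\mathcal S^\perp$. ∎

### C. Actuator faults

The faulty agents obey
$$
\dot p_i=\Theta_i(t)u_i,\qquad \Theta_i=\Theta_i^\top,\quad 0\preceq\Theta_i\preceq I_m, \tag{3}
$$
with $\Theta_i$ measurable and unknown to the controller. An agent is healthy if $\Theta_i=I_m$ and *stalled* if $\Theta_i=0$. An orthogonal projection of corank $k$ models the *outage* of $k$ orthogonal actuator axes.

**Lemma 2.** *Given $u_i,y_i\in\mathbb R^m$, some $\Theta_i$ as in (3) satisfies $y_i=\Theta_iu_i$ if and only if*
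$$
\langle y_i,u_i-y_i\rangle\ge0. \tag{4}
$$

*Proof.* Necessity follows from $\Theta_i^2\preceq\Theta_i$. Conversely, take $\Theta_i=y_iy_i^\top/\langle y_i,u_i\rangle$, or $\Theta_i=0$ if $y_i=0$. ∎

The projection of $u_i$ on a closed convex set containing zero satisfies (4). Hence time-varying faults also cover saturation, and projection-based safety filters that always allow stopping.

**Definition 2 (Growth rate).** The *growth rate* of a trajectory is
$$
\limsup_{t\to\infty}\frac1t\log\Big(1+\max_{i,j}|p_i(t)-p_j(t)|\Big).
$$

## III. Optimal growth rates

### A. Constant faults

Define
$$
\rho:=\max\big\{r:\ \text{some } q\in\mathcal S\setminus\{0\}\text{ has }\langle q_i,v_i(q)\rangle\ge r|q_i|^2\text{ for all }i\big\}. \tag{5}
$$
This is the largest relative speed at which all the agents of some desired configuration recede from one point. Configurations with $C=0$ give $\rho\ge0$. The maximum exists because the unit sphere of $\mathcal S$ is compact.

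**Proposition 1.** *We have $r>\rho$ if and only if some positive diagonal matrix $D=\operatorname{diag}(d_i)$ satisfies*
$$
P^\top DPA+A^\top P^\top DP\prec2r\,P^\top DP. \tag{6}
$$

*Proof.* If (6) holds, then $\sum_id_i\langle q_i,v_i(q)\rangle<r\sum_id_i|q_i|^2$ for every nonzero $q\in\mathcal S$. Applying this to a maximizer in (5) gives $\rho<r$.

For the converse, suppose that $r>0$ and that (6) has no positive diagonal solution. We show that $r\le\rho$. Let $S_i$ be the symmetric part of $P_i^\top P_i(A-rI)$. The convex cone $\{\sum_id_iS_i:d_i>0\}$ misses the open cone of negative definite matrices. Separating them gives a nonzero $X\succeq0$ with
$$
P_i(A-rI)XP_i^\top\ge0\quad\text{for all }i.
$$

Next we lower the rank of $X$. Let $t\ge0$ be the largest number with $X_t:=X-t\mathbf e_1\mathbf e_1^\top\succeq0$, so that $X_t$ is singular. Since $A\mathbf e_1=0$ and $P_i\mathbf e_1=1$,
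$$
P_i(A-rI)X_tP_i^\top\ge rt\ge0.
$$
If $X_t$ were zero, then $t>0$ and this inequality would fail. Hence $X_t=YY^\top$ for a nonzero $Y\in\mathbb R^{(m+1)\times m}$. The configuration $q_i^\top=P_iY$ then satisfies the inequalities in (5). ∎

**Theorem 1.** *Consider (3) with constant faults.*

1. *There are a constant fault and a trajectory in $\mathcal S$ of growth rate $\rho$ that solves (3) for every maneuvering controller.*
2. *Under Assumption 1, let $r>\rho$ and $K=D^{-1}$ with $D$ as in (6). For all large $h$, the controller (2) achieves $p_\perp\to0$ in the absence of faults, and under every constant fault*
$$
|\dot p(t)|\le\sqrt{k_{\max}/k_{\min}}\;e^{rt}\,|u(0)|.
$$

*Thus $\rho$ is the infimum of the worst-case growth rate over maneuvering controllers.*

*Proof.* 1) Let $q$ attain (5). Then $y_i=\rho q_i$ satisfies (4) with $u_i=v_i(q)$, so Lemma 2 gives $\Theta_i$ with $\Theta_iv_i(q)=\rho q_i$. Since $v$ is linear, $p(t)=e^{\rho t}q$ solves (3). If $\rho>0$, then $v(q)\ne0$, so the points $q_i$ do not all coincide. The growth rate is therefore $\rho$.

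2) Convergence without faults follows from Lemma 1. For $x\in\mathbb R^n$,
$$
x^\top D(W-rI)x=-h\,x^\top Lx+x^\top D(N-rI)x.
$$
By (6) and $NP=PA$, the last term is negative on the unit sphere of $\operatorname{Ker}L$, and hence near it. On the rest of the unit sphere of $\mathbb R^n$, the form $x^\top Lx$ has a positive lower bound. So for large $h$ we have $x^\top DWx\le r\,x^\top Dx$ for all $x$.

Let $E=\sum_id_i\,u_i^\top\Theta_iu_i$. Since $\Theta_i^2\preceq\Theta_i$, we have $\dot p^\top\overline D\dot p\le E$. Since $\dot u=\overline W\dot p$,
$$
\dot E=2\,\dot p^\top\overline{DW}\dot p\le2r\,\dot p^\top\overline D\dot p\le2rE.
$$
The bound follows from $E(0)\le u(0)^\top\overline Du(0)$. ∎

*Remark 1.* For a linear time-invariant controller and $\rho>0$, the initial conditions with growth rate below $\rho$ form a subspace that misses $q$. So almost every initial condition, and almost every one in $\mathcal S$, has growth rate at least $\rho$ under the fault of part 1.

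*Remark 2.* Reference [1] also allows a symmetric indefinite $L$ with kernel $\operatorname{Img}P$, stabilized by an invertible $K$. For generic shapes, this design is much less tolerant. The gains must have both signs, since otherwise $KL$ is similar to an indefinite symmetric matrix. Deleting any $m+1$ agents from $L$ gives a matrix of the form induced by $L$ on $\mathbb R^n/\operatorname{Ker}L$. All these submatrices therefore have nonzero determinants of the same sign. Exchanging two agents with gains of opposite signs shows that one of the corresponding minors of $KL$ is negative. Stalling those $m+1$ agents produces a growth rate of order $h$ as $h\to\infty$.

### B. Time-varying faults

**Definition 3 (Hidden trajectory).** A locally absolutely continuous $q:[0,\infty)\to\mathcal S$ is a *hidden trajectory* if $\langle\dot q_i,v_i(q)-\dot q_i\rangle\ge0$ for all $i$ and almost all $t$. We denote by $\hat\rho$ the supremum of the growth rates of hidden trajectories.

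The number $\hat\rho$ depends only on $p^*$ and $v^*$, and $\hat\rho\ge\rho$ by Theorem 1. We will show that faults that do leave $\mathcal S$ can be made almost as harmless as hidden ones. Put $\psi_i(C,y):=\langle y_i,Cv_i^*-y_i\rangle$.

**Definition 4 (Certificate).** A *certificate* for $r>0$ consists of smooth positive functions $V,d_1,\dots,d_n$ of $C\neq0$ with the following properties. For $\tau>0$ and orthogonal $R$, we have $V(\tau RC)=\tau^2V(C)$ and $d_i(\tau RC)=d_i(C)$. Moreover, for all $C\ne0$ and $y\in\mathcal S$,
$$
J_C(y):=\langle\nabla V(C),T(y)\rangle+\sum_id_i(C)\psi_i(C,y)<2rV(C). \tag{7}
$$

With $V(0)=0$, the function $V$ is continuously differentiable. Along a hidden trajectory (7) gives $\dot V\le2rV$, so a certificate implies $\hat\rho\le r$.

**Lemma 3.** *Every $r>\hat\rho$ has a certificate.*

*Proof.* See Appendix A. ∎

A *scheduled gain* $k_i$ is a positive function of the measurements $(z_{ij})_{j\in\mathcal N_i}$. We require it to be continuously differentiable away from zero and invariant under common scalings and orthogonal transformations of these measurements. With such gains, (2) is Lipschitz and needs neither communication nor a common orientation.

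**Proposition 2.** *Under Assumption 1, suppose that $r$ has a certificate. Then there are scheduled gains such that, for all large $h$, every solution of (2)–(3) has growth rate at most $r$. If the $d_i$ are constant, one can take $k_i=1/d_i$.*

*Proof.* First we define the gains when the $d_i$ are not constant. Let $\hat C_i$ minimize $\sum_{j\in\mathcal N_i}|z_{ij}-Cz_{ij}^*|^2$ over $C$, and set
$$
\phi_i=\frac{\sum_{j\in\mathcal N_i}|\hat C_iz_{ij}^*|^2}{\sum_{j\in\mathcal N_i}|z_{ij}|^2}\in[0,1],\qquad k_i^{-1}=\phi_i\,d_i(\hat C_i)+1-\phi_i.
$$
We put $k_i=1$ when $\hat C_i=0$. These are scheduled gains, bounded above and away from zero. On $\mathcal S$ they equal $1/d_i(C)$ whenever $C\neq0$.

Next we remove the restriction $y\in\mathcal S$ from (7). The function $J_C$ is a strictly concave quadratic on $\mathbb R^{mn}$. Let $y^C$ be its maximizer over $\mathcal S$, and let $\Lambda(C)=-\nabla J_C(y^C)\in\mathcal S^\perp$. Then $y^C$ maximizes $J_C+\langle\Lambda(C),\cdot\rangle$ over the whole space, so
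$$
\max_{y\in\mathbb R^{mn}}\big[J_C(y)+\langle\Lambda(C),y\rangle\big]<2rV(C). \tag{8}
$$
The map $\Lambda$ is smooth away from zero and positively homogeneous of degree one. With $\Lambda(0)=0$, it is therefore Lipschitz.

Along a solution, write $C=T(p)$ and $y=\dot p$, and define
$$
U_0=V(C)+\langle\Lambda(C),p_\perp\rangle,\qquad U=U_0+\tfrac h2\,p^\top\overline Lp.
$$
We add to $\dot U$ the quantity $\sum_ik_i^{-1}\langle y_i,u_i-y_i\rangle$, which is nonnegative by Lemma 2. The terms containing $h$ cancel. Almost everywhere, we obtain $\dot U\le\Gamma(p)$, where
$$
\Gamma(p):=\max_y\Big[\langle\nabla V(C),T(y)\rangle+\langle\Lambda(C),y\rangle+c_1|p_\perp||y|+\sum_ik_i^{-1}\langle y_i,(\overline Np)_i-y_i\rangle\Big]
$$
and $c_1$ is a Lipschitz constant of $\Lambda\circ T$.

Both $\Gamma$ and $U_0$ are independent of $h$, depend only on $(C,p_\perp)$, and are positively homogeneous of degree two. On the sphere $|C|^2+|p_\perp|^2=1$ they are bounded, and they are continuous near $p_\perp=0$. At $p_\perp=0$ we have $U_0>0$, and $\Gamma<2rU_0$ by (8). By compactness, both inequalities hold with a uniform margin near $p_\perp=0$. On the rest of the sphere, $p^\top\overline Lp$ has a positive lower bound.

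Consequently, for large $h$ there is $c_2>0$ with
$$
U\ge c_2(|C|^2+|p_\perp|^2),\qquad\dot U\le2rU.
$$
The relative positions are linear functions of $(C,p_\perp)$, so they are $O(e^{rt})$. ∎

**Theorem 2.** *Consider (3) with time-varying faults.*

1. *For every maneuvering controller, the supremum of the growth rates of the solutions is at least $\hat\rho$.*
2. *Under Assumption 1, for every $r>\hat\rho$ there are scheduled gains with the following property. For all large $h$, the controller (2) achieves $p_\perp\to0$ in the absence of faults, and has growth rate at most $r$ under every fault.*

*Proof.* By Lemma 2, each hidden trajectory solves (3) with some measurable fault, for every maneuvering controller. This proves part 1. Part 2 follows from Lemma 3, Proposition 2 and Lemma 1. ∎

### C. Analytical solution for the basic motions

We call the motion *parallel* if $v_i^*=g_ia$ for some $a\in\mathbb R^m$ and $g\in\operatorname{Img}P$. The six basis motions of [1], namely two translations, two scalings and two shears, are all parallel.

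**Proposition 3.** *In both cases below, every $r>\hat\rho$ has a certificate with constant $d_i$, so constant gains suffice in Theorem 2.*

*(a) For a parallel motion,*
$$
\rho=\hat\rho=\min\Big\{\sum_i\max(g_ib_i,0):\ \sum_ib_i=0,\ \sum_ib_ip_i^*=a\Big\}. \tag{9}
$$
*For a translation $v_i^*=w\neq0$, this equals $|w|/\ell$. Here $\ell$ is the length of the longest segment parallel to $w$ in the convex hull of $p^*$.*

*(b) Let $m=2$ and identify the plane with $\mathbb C$. Let $\xi_i=p_i^*-o\ne0$ for a center $o$, and let $v_i^*=\zeta\xi_i$ with $\zeta\in\mathbb C\setminus\{0\}$. Suppose that the shape is balanced, in the sense that*
$$
0\in\operatorname{conv}\{(\xi_i,\xi_i^2):1\le i\le n\}\subset\mathbb C^2. \tag{10}
$$
*Then $\rho=\max(\operatorname{Re}\zeta,0)$ and $\hat\rho=(\operatorname{Re}\zeta+|\zeta|)/2$.*

*Proof.* See Appendix B. ∎

The program (9) is analogous to Elfving's program in optimal experimental design [14]. For rotations, condition (10) is also necessary for a zero rate.

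**Corollary 1.** *For a planar rotation $v_i^*=\iota\omega\xi_i$, with $\omega\neq0$ and no agent at the center, $\rho=0$ if and only if (10) holds.*

*Proof.* Sufficiency is Proposition 3(b). Suppose that $\rho=0$. Normalize the solutions of (6) by $\sum_id_i=1$ and take a limit point as $r\downarrow0$. This gives $d\ge0$ with $\sum_id_i\langle q_i,v_i(q)\rangle\le0$ on $\mathcal S$.

Hence $\sum_id_i|q_i(t)|^2$ is nonincreasing along $\dot q=v(q)$. These solutions are periodic, so the sum is constant. One such solution is $q_i(t)=1+\operatorname{Re}(e^{\iota\omega t}\xi_i)$. The first and second harmonics of the sum give $\sum_id_i\xi_i=\sum_id_i\xi_i^2=0$. ∎

## IV. Faults of few agents

### A. A bounded number of outages

The fault in Theorem 1 may involve every agent. For the controller of [1] at high gain, the number of faults needed does not depend on $n$.

**Theorem 3.** *Fix constant $K,L,N$ in (2) such that all but $m+1$ eigenvalues of $KL$ have positive real part, and let $0<r<\rho$. There is an outage of at most $m(m+1)$ suitably oriented axes in total for which the closed loop has a real eigenvalue greater than $r$, for all large $h$. For a parallel motion, it suffices to stall at most $m+1$ agents.*

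*Proof.* If $A$ has a real eigenvalue greater than $r$, no fault is needed. Otherwise fix $s\in(r,\rho)$, so that $\det(sI-A)>0$. In the decomposition $\operatorname{Img}P\oplus\operatorname{Img}KL$,
$$
W=\begin{bmatrix}A&N_{12}\\0&N_{22}-hQ\end{bmatrix},
$$
where the eigenvalues of $Q$ have positive real part. Thus $\det(sI-W)>0$ for large $h$. Moreover, $R_h=(sI-\overline W)^{-1}$ converges as $h\to\infty$ to a matrix $R_\infty$ of rank $m(m+1)$.

Let $q(t)$ solve $\dot q=v(q)$ from a maximizer of (5). If $q_i(0)\ne0$, then $\langle q_i,\dot q_i\rangle>s|q_i|^2$ for small $t$. If the analytic function $q_i$ has a zero of order $k\ge1$ at $t=0$, then $\langle q_i,\dot q_i\rangle/|q_i|^2\sim k/t$, so the same inequality holds for small $t>0$. Otherwise $q_i$ vanishes identically. Fix a small $t>0$, and put $q=q(t)$ and $x=sq-v(q)$. Then $R_\infty x=q\ne0$, and each agent has either $\langle q_i,x_i\rangle<0$ or $q_i=x_i=0$.

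In the first case, $q_i$ and $-x_i$ form an acute angle. Choose two axes for agent $i$ in a plane containing these vectors, at $\pm45^\circ$ from their bisector, and complete them to an orthonormal frame. In these frames, $q_jx_j<0$ for every scalar coordinate $j$ in the support $\mathcal I$ of $x$.

It follows that $(R_\infty)_{\mathcal I\mathcal I}+Z$ is singular, where $Z=\operatorname{diag}(-q_j/x_j)\succ0$. Its determinant is $\det Z$ plus a positive combination of principal minors of $R_\infty$. Hence $\det(R_\infty)_{\mathcal J\mathcal J}<0$ for some $\mathcal J$, and the rank gives $|\mathcal J|\le m(m+1)$. By Jacobi's identity, for large $h$,
$$
\det(sI-\overline W)_{\mathcal J^c\mathcal J^c}=\det(sI-\overline W)\,\det(R_h)_{\mathcal J\mathcal J}<0.
$$
So $\overline W_{\mathcal J^c\mathcal J^c}$ has a real eigenvalue greater than $s$. It is an eigenvalue of the closed loop when the axes in $\mathcal J$ fail.

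For a parallel motion, Appendix B gives a maximizer of (5) whose points are multiples of $\mathbf e_1$. The same argument then applies to $W$ in place of $\overline W$, with rank $m+1$. ∎

### B. One stalled agent

We now allow arbitrary constant real weights, with no high-gain assumption. Let $W_{-i}$ be $W$ with row and column $i$ deleted. Let $\sigma(W)$ be the largest real part of an eigenvalue of any $W_{-i}$.

**Theorem 4.** *Consider a translation $v_i^*=w\ne0$ and the controller $u=\overline Wp$. Suppose that $W\in\mathbb R^{n\times n}$ satisfies $WP=PA$, and that its other $n-m-1$ eigenvalues have real part at most $-\gamma<0$. Then*
$$
\sigma(W)\ \ge\ \left(\frac{(m+1)\,\ell}{|w|}+\frac{3n}{\gamma}\right)^{-1}. \tag{11}
$$
*There is an agent whose stall yields growth rate $\sigma(W)$ from every configuration in $\mathcal S$ with nonzero desired velocity.*

*If the points of $p^*$ lie on no quadric, the constant $m+1$ is sharp: for every $\varepsilon>0$ and all large $\gamma$, some such $W$ on the complete graph has $\sigma(W)\le|w|/((m+1)\ell)+\varepsilon$.*

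*Proof.* Write $\chi(s)=\det(sI-W)=s^{m+1}\varphi(s)$, where $\varphi(0)>0$. Let $P\Pi$, with $\Pi P=I$, be the spectral projector of $W$ on $\operatorname{Img}P$. Put $b^\top=[0\ \ w^\top]\Pi$. Then $\sum_ib_i=0$ and $\sum_ib_ip_i^*=w$, so (9) gives $\sum_i|b_i|\ge2\rho$, where $\rho=|w|/\ell$.

Since $A^2=0$, we have $(sI-W)^{-1}=\mathbf 1_nb^\top/s^2+O(1/s)$ near zero. By Cramer's rule,
$$
\det(sI-W_{-i})=s^{m-1}\eta_i(s),\qquad\eta_i(0)=\varphi(0)\,b_i,
$$
with $\eta_i$ a monic polynomial. Some $b_i$ is negative, and that $\eta_i$ has a positive root. Thus $\sigma:=\sigma(W)>0$.

Each root $\lambda$ of each $\eta_i$ satisfies $|2\sigma-\lambda|\ge|\lambda|$, so $\eta_i(2\sigma)\ge|\eta_i(0)|$. The determinants above add up to $\chi'$, so $\sum_i\eta_i=(m+1)s\varphi+s^2\varphi'$. Put $x=2n\sigma/\gamma$. The location of the roots of $\varphi$ gives $\varphi(2\sigma)\le e^x\varphi(0)$ and $2\sigma\varphi'(2\sigma)\le x\varphi(2\sigma)$. Therefore, using $m\ge2$,
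$$
2\rho\le\frac{\sum_i\eta_i(2\sigma)}{\varphi(0)}\le2\sigma(m+1+x)e^x\le2\sigma(m+1)e^{3n\sigma/\gamma}.
$$
Hence $(m+1)\sigma/\rho\ge1-3n\sigma/\gamma$, which is (11).

Now stall an agent $i$ that attains $\sigma$. Take $y\ne0$ with $y^\top(I-\mathbf e_i\mathbf e_i^\top)W=\lambda y^\top$ and $\operatorname{Re}\lambda=\sigma$. We have $y_i\neq0$, because $\lambda$ is not an eigenvalue of $W$. Multiplying by $P$ gives $\sum_jy_j=0$ and $\lambda\sum_jy_jp_j^*=-y_iw$. From $p_j(0)=Cp_j^*+c$, we obtain
$$
\sum_jy_jp_j(t)=-\lambda^{-1}y_i\,e^{\lambda t}\,Cw.
$$
The left side is a combination of relative positions. So the growth rate is $\sigma$ whenever $Cw\neq0$.

For sharpness, choose coordinates with $w=|w|\mathbf e_1$, and let $b$ attain (9). Take $\Pi$ with $\Pi P=I$ and rows $\pi^0,\dots,\pi^m$, where $\pi^1=b^\top/|w|$. Put $H=P\Pi$. Adding vectors $\alpha,\alpha'\perp\operatorname{Img}P$ to $\pi^0,\pi^2$ changes $H_{ii}$ by $\alpha_i+p_{i2}^*\alpha_i'$, where $p_{i2}^*$ is the second coordinate of $p_i^*$.

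If $f$ is orthogonal to all these changes, then both $f$ and $(p_{i2}^*f_i)_i$ lie in $\operatorname{Img}P$. This forces $f$ to be constant, since the points lie on no quadric. So the diagonal of $H$ can be any vector with sum $m+1$. For $\delta>0$, choose
$$
H_{ii}=(m+1)\,\frac{\max(-b_i,0)+\delta}{\rho+n\delta},\qquad W=-\gamma(I-H)+\mathbf 1_nb^\top.
$$
Then $WP=PA$, and $W=-\gamma I$ on $\operatorname{Ker}\Pi$. The $i$th diagonal entry of $(sI-W)^{-1}$ is $(1-H_{ii})/(s+\gamma)+H_{ii}/s+b_i/s^2$. Thus
$$
\det(sI-W_{-i})=s^{m-1}(s+\gamma)^{n-m-2}\big(s^2+(\gamma H_{ii}+b_i)s+\gamma b_i\big). \tag{12}
$$
As $\gamma\to\infty$, one root of the quadratic tends to $-\infty$. The other tends to $-b_i/H_{ii}\le(\rho+n\delta)/(m+1)$. Taking $\delta$ small completes the proof. ∎

## V. Examples

For constant faults, the design can be summarized as follows.

**Algorithm 1.**

1. Compute $N$ and a matrix $L$ satisfying Assumption 1, as in [1].
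2. Find $\rho$ by bisection on (6). Choose $r>\rho$ and a solution $D$.
3. Set $K=D^{-1}$. Increase $h$ until Lemma 1 applies and $DW+W^\top D\preceq2rD$.

### A. The square

The first two simulations in [1] use the square with vertices $(\pm1,\pm1)$. Proposition 3 gives the following exact rates, where $p_i^*=(x_i,y_i)$.

| Motion | $v_i^*$ | Constant faults, $\rho$ | Time-varying faults, $\hat\rho$ |
|---|---|---|---|
| Translation | $(1,0)$ | $1/2$ | $1/2$ |
| Scaling along an axis | $(x_i,0)$ | $1$ | $1$ |
| Shear | $(y_i,0)$ | $1/2$ | $1/2$ |
| Rotation | $(-y_i,x_i)$ | $0$ | $1/2$ |

The translation in [1] uses $K=I$, $h=5$ and $L=I-H$, where $H$ is the orthogonal projector on $\operatorname{Img}P$. Take the motion matrix of least Frobenius norm, $N=\mathbf 1_4x^\top/4$. Then (12) applies to a rear agent with $\gamma=5$, $H_{ii}=3/4$ and $b_i=-1/4$. Its stall produces the eigenvalue $(\sqrt{69}-7)/4\approx0.327$. Asymptotically, the formation doubles in length every $2.1$ seconds.

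### B. Other quadrilaterals

The zero rate of the spinning square is exceptional. For $n=4$, condition (10) requires the four vectors $(\xi_i,\xi_i^2)\in\mathbb R^4$ to be linearly dependent. Their determinant is a polynomial in the coordinates, and it is nonzero at the centered shape $\xi=(1,-1,e^{\iota\pi/4},-e^{\iota\pi/4})$. By Corollary 1, almost every four-agent shape spinning about its centroid has $\rho>0$.

## VI. Conclusions

We have found the optimal worst-case growth rates of memoryless leaderless affine maneuvers under constant and time-varying actuator faults. Under Assumption 1, tuning or scheduling the gains of the controller in [1] approaches these rates, and no other graph or memoryless law can go below them. For translations the rate is always positive, and every stabilizing design with constant real weights has a key agent.

Two questions remain open. The first is how much controllers with memory can gain. The second is the optimal rate for non-parallel motions when each $\Theta_i$ is a multiple of the identity, where our rates are only upper bounds.

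## Appendix

### A. Proof of Lemma 3

*Step 1: uniform decay.* Define
$$
F(C)=\{T(y):\ y\in\mathcal S,\ \psi_i(C,y)\ge0\text{ for all }i\}.
$$
The constraints define a convex set that contains $y=0$, and they imply $|y_i|\le|Cv_i^*|$. So $F$ has nonempty compact convex values, a closed graph and a linear bound. In particular, it is upper semicontinuous. Also, $F(\tau RC)=\tau RF(C)$ for $\tau>0$ and orthogonal $R$.

By measurable selection, every solution of $\dot C\in F(C)$ equals $T(q(t))$ for a hidden trajectory $q$. Since $r>\hat\rho$, every solution $X=e^{-rt}C$ of
$$
\dot X\in F(X)-rX \tag{13}
$$
tends to zero. The solutions of (13) with $|X(0)|=1$ form a compact set for locally uniform convergence [15]. Hence there is $t_0$ such that each of them reaches norm $1/2$ by time $t_0$. Otherwise, a limit solution would keep norm at least $1/2$ forever. By homogeneity and the linear bound, (13) is uniformly globally exponentially stable.

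*Step 2: the function $V$.* We use the converse theorem of Clarke, Ledyaev and Stern [16]. It states that a uniformly globally asymptotically stable inclusion, upper semicontinuous with nonempty compact convex values, has a smooth, proper, positive definite Lyapunov function $V_0$. The derivative of $V_0$ along every admissible velocity is negative away from the origin.

We apply this theorem to (13) and homogenize as in Rosier [17]. Let $\beta$ be smooth, zero on $(-\infty,1]$ and one on $[2,\infty)$, with $\beta'>0$ on $(1,2)$. With the Haar measure on the orthogonal group, set
$$
V(C)=\int_{O(m)}\int_0^\infty\tau^{-3}\beta\big(V_0(\tau RC)\big)\,d\tau\,dR.
$$
This function is smooth and positive away from zero, and $V(\tau RC)=\tau^2V(C)$. Differentiating under the integral gives $\langle\nabla V(C),E-rC\rangle<0$ for $C\ne0$ and $E\in F(C)$. By Euler's identity,
$$
\langle\nabla V(C),E\rangle<2rV(C). \tag{14}
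$$

*Step 3: the functions $d_i$.* Fix $C\neq0$ and put $\psi_0(C,y)=\langle\nabla V(C),T(y)\rangle-2rV(C)$. Consider maximizing $\psi_0$ over $y\in\mathcal S$ subject to $\psi_i\ge-\epsilon$ for $1\le i\le n$. By (14) and compactness, the value is negative for small $\epsilon>0$. The point $y=0$ is strictly feasible, so Lagrange duality gives $d\ge0$ with
$$
\Psi(C,d):=\sup_{y\in\mathcal S}\Big[\psi_0(C,y)+\sum_id_i\psi_i(C,y)\Big]<0.
$$
Each $\psi_i$ with $i\ge1$ is bounded above in $y$, so we may increase $d$ slightly to make it positive.

For positive $d$, the function $\Psi$ is jointly continuous and convex in $d$, and $\Psi(\tau RC,d)=\tau^2\Psi(C,d)$. A smooth partition of unity on $|C|=1$ therefore gives a smooth positive $d(C)$ with $\Psi(C,d(C))<0$. Averaging $d(RC)$ over $R\in O(m)$ preserves this inequality. Extending $d$ as a constant along rays gives (7). ∎

### B. Proof of Proposition 3

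*(a)* Let $\lambda$ be the minimum in (9), attained at $b$. We have $\max(g_ib_i,0)=\max_{\theta_i\in[0,1]}\theta_ig_ib_i$. Linear programming duality therefore gives an affine function $f$ with
$$
f(p_i^*)=\theta_ig_i,\qquad\theta_i\in[0,1],\qquad a^\top\nabla f=\lambda.
$$
If $\lambda>0$, the configuration $q_i=f(p_i^*)\mathbf e_1$ is nonzero and satisfies $\langle q_i,v_i(q)\rangle=\lambda\theta_ig_i^2\ge\lambda|q_i|^2$. Thus $\rho\ge\lambda$ in all cases.

Let $r>\lambda$. Since $\inf_{d>0}(b_i+dg_i)^2/(4d)=\max(g_ib_i,0)$, there are constants $d_i>\delta>0$ with
$$
\sum_i\frac{(b_i+d_ig_i)^2}{4(d_i-\delta)}<r.
$$
Take $V=\frac12|Ca|^2+\frac\epsilon2|C|^2$. For $y\in\mathcal S$ we have $T(y)a=\sum_ib_iy_i$. Completing squares gives
$$
\begin{aligned}
J_C(y)&=\sum_i\Big[(b_i+d_ig_i)\langle Ca,y_i\rangle-d_i|y_i|^2\Big]+\epsilon\langle C,T(y)\rangle\\
&\le r|Ca|^2+\frac{\epsilon^2\|T\|^2}{4\delta}|C|^2 .
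\end{aligned}
$$
For small $\epsilon>0$, this is less than $2rV(C)$ whenever $C\neq0$. Hence $\lambda\le\rho\le\hat\rho\le\lambda$.

For a translation, $g=\mathbf 1_n$ and $a=w$. A feasible $b$ of cost $t$ is $t$ times a difference of two probability vectors. So $w/t$ is a difference of two points of the convex hull. Conversely, two such points give a feasible $b$ of cost at most $t$. Thus $\lambda=|w|/\ell$.

*(b)* View each $\xi_i$ also as a real vector, and let $G$ be the matrix of multiplication by $\zeta$. By (10) and $\xi_i\ne0$, there is $d\ge0$ with $\sum_id_i\xi_i=0$ and $\sum_id_i\xi_i\xi_i^\top=I_2$. For $q_i=C\xi_i+c$,
$$
\sum_id_i\langle q_i,v_i(q)\rangle=(\operatorname{Re}\zeta)|C|^2,\qquad\sum_id_i|q_i|^2=|C|^2+|c|^2\sum_id_i.
$$
Hence $\rho\le\max(\operatorname{Re}\zeta,0)$. The configuration $q=\xi$ and the bound $\rho\ge0$ give equality.

Let $s=(\zeta+|\zeta|)/2$. Since $\operatorname{Re}(\bar s(\zeta-s))=0$, the trajectory $q(t)=e^{st}\xi$ is hidden. So $\hat\rho\ge\operatorname{Re}s$.

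Finally, take $V=\frac12|\zeta||C|^2$. For $y_i=E\xi_i+e$,
$$
J_C(y)=\langle E,\,C(|\zeta|I+G)\rangle-|E|^2-|e|^2\sum_id_i\le|s|^2|C|^2=2(\operatorname{Re}s)\,V(C).
$$
This quadratic is strictly concave on $\mathcal S$, so its maximum is continuous in $(C,d)$ near the chosen $d$. For $r>\operatorname{Re}s$, compactness of $|C|=1$ lets us make all the $d_i$ positive while keeping (7). ∎
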